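# BFGS UPDATES WITH A VANISHING CURVATURE THRESHOLD – ARBITRARILY SLOW SQP AND SUBLINEAR SSLE CONVERGENCE AT REGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Guo, He and Wu equip their algorithm of sequential systems of linear equations (SSLE) with a BFGS update that is modified only when the observed curvature falls below the squared length of the search direction. Their superlinear rate rests on hypotheses about the generated matrices. We show that without these hypotheses even linear convergence can fail, although the solution satisfies linear independence, strict complementarity and second order sufficiency, all steps have unit length, and the modification is never activated.

On one explicit problem with two variables and quadratic data, sequential quadratic programming (SQP) with this update converges more slowly than any prescribed sequence, from suitably chosen points arbitrarily near the solution. On a $C^2$ problem with one bound, the SSLE algorithm itself converges sublinearly. For $C^2$ problems, no threshold that is a positive power of the step length guarantees even R-superlinear convergence of SQP.

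*Key words:* Inequality constraints, SQP, Sequential systems of linear equations, BFGS update, Rate of convergence.

## 1. Introduction

We study the local behaviour of quasi-Newton methods for the problem

$$(IP)\qquad \min f(x)\quad \text{s.t.}\quad g_j(x)\le 0,\quad j\in J,$$

where $J$ is finite and all functions are $C^2$. Let $L$ be the Lagrangian. A Kuhn-Tucker (K-T) point $x^*$ is called *regular* if the active gradients are linearly independent, their multipliers are positive, and $W=\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on the tangent space. On the whole space $W$ may be indefinite.

Both SQP and the QP-free algorithms of Refs.[1,2] replace $W$ by a positive definite matrix $H_k$. It is usually obtained from the BFGS formula

$$H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{s_k^TH_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},\tag{1.1}$$

with $s_k=x_{k+1}-x_k$ and $y_k=\nabla_xL(x_{k+1},\lambda_k)-\nabla_xL(x_k,\lambda_k)$. A safeguard is needed because $s_k^Ty_k$ need not be positive.

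Powell [3] damps $y_k$ when $s_k^Ty_k<0.2\,s_k^TH_ks_k$. He proved R-superlinear convergence of convergent runs with unit steps, under bounds on the matrices [4]. Byrd, Tapia and Zhang [6] obtained an R-superlinear rate for an augmented Lagrangian update. Aiming at a one-step rate, Gao, Guo, He and Wu [1] follow Pantoja and Mayne [5] and let the threshold vanish at the solution. They use (1.1) unchanged whenever

$$s_k^Ty_k\ge\min\{\|d_k\|^2,\epsilon\}\,\|s_k\|^2,\tag{1.2}$$

where $d_k$ is the search direction. Theorems 4.10 and 5.1 of Ref.[1] give one-step superlinear convergence, provided that the $H_k$ are bounded, uniformly positive definite and convergent. These are hypotheses on the output of the algorithm. We ask what rate follows from the regularity of $x^*$ alone.

The negative results known to us do not settle this. The examples of Byrd [7] and Yuan [8] concern reduced Hessian methods and remain two-step superlinear. The unconstrained examples of Dai [9] and Mascarenhas [10] do not approach a minimizer. The example of Liu, Li and Wen [11] has Q-order one but is still Q-superlinear.

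We prove three results.

(1) For SQP there is no guaranteed rate at all. On a fixed problem in two variables, with quadratic objective and one quadratic constraint, suitable starting points arbitrarily near a regular solution give arbitrarily slow convergence. Others give convergence to a point that is not a K-T point (Theorem 3.5).

(2) The bending and the second order correction of the SSLE algorithm do not restore a linear rate. For every admissible choice of its parameters, there is a $C^2$ problem with a regular solution on which the error is eventually at least a fixed negative power of $k$ (Theorem 4.4).

(3) Changing the exponent in (1.2) does not restore a superlinear rate. For every positive exponent, SQP can converge no faster than linearly to a regular solution of a $C^2$ problem in three variables (Theorem 5.2).

The first result comes from the following observation. A step almost parallel to a null direction of the form $s^TWs$ has small positive curvature, so (1.1) creates a very large eigenvalue. The next tangential move is then tiny. It can be made comparable with the move that restores the constraint, so that the next step is again almost a null direction. If the error is $e$, this requires $s^Ty$ of order $\|s\|^4/e$, which (1.2) permits. The stall can be prolonged at will, released, and restarted closer to the solution.

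Section 2 states the algorithms. Sections 3, 4 and 5 prove the three results, and Section 6 discusses their scope. Sections 4 and 5 use the familiar device of prescribing a run and then interpolating the data (compare [9–11]). Section 5 also uses Powell's observation [12] that BFGS can take logarithmically many steps to correct a large eigenvalue.

## 2. Algorithms S and A

Norms are Euclidean, $\mathbf e_i$ is a coordinate vector, and a subscript $+$ refers to the next iterate. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Every example has a single constraint $g\le0$.

**Definition 2.1.** An updating rule has *threshold exponent* $b>0$ if, for some constant $C$, it coincides with (1.1) whenever $s_k^Ty_k\ge C\|d_k\|^b\|s_k\|^2$.

The rule of Ref.[1] has exponent 2. The rule that skips the update only when $s_k^Ty_k\le0$ has every exponent. What a rule does below its threshold will not matter.

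**ALGORITHM S** (line search SQP).

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\rho>1$. In our examples for this algorithm, $\rho$ exceeds $\lambda^*$.

*Step 1.* Let $d_k$ minimize $\nabla f(x_k)^Td+\frac12d^TH_kd$ subject to $g(x_k)+\nabla g(x_k)^Td\le0$, and let $\lambda_k$ be its multiplier.

*Step 2.* Put $P=f+\rho\max\{g,0\}$ and $\Delta_k=\nabla f(x_k)^Td_k-\rho\max\{g(x_k),0\}$. Set $x_{k+1}=x_k+\beta^id_k$, where $i\ge0$ is the least integer with $P(x_k+\beta^id_k)\le P(x_k)+\alpha\beta^i\Delta_k$.

*Step 3.* Update $H_k$ and repeat.

We need Algorithm A of Ref.[1] only for $x=(u,v)$ and $g=-v$, at iterations where the multiplier estimates satisfy $\lambda^0>v$ and $\lambda>0$. There it reads as follows.

**ALGORITHM A** (SSLE).

*Parameters.* $\alpha\in(0,\frac12)$; $\beta,\theta,\gamma\in(0,1)$; $\eta>2$; $\tau\in(2,3)$; $\bar\mu>0$.

*Step 1.* Obtain $(d^0,\lambda^0)$, $(d^1,\lambda^1)$ and $(d,\lambda)$ from

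$$Hd-\lambda\mathbf e_2=-\nabla f(x),\qquad -\mu d_2-v\lambda=\zeta,\tag{2.1}$$

taking in turn $\zeta=0$, $\zeta=\mu\lambda^0v\|d^0\|^2$ and $\zeta=\mu\lambda^0v\|d^0\|^2-\mu\varrho\|d^1\|^\eta$. Here $\varrho=(\theta-1)\nabla f(x)^Td^1/(\lambda^0\|d^1\|^\eta+1)$. Then solve

$$H(\hat d-d)=\hat\lambda\mathbf e_2,\qquad \mu(v+\hat d_2)+v\hat\lambda=\phi:=\max\{\|d\|^\tau,\ |\mu/\lambda-1|^\gamma\|d\|^2\}.\tag{2.2}$$

Replace $\hat d$ by $d$ if $\|\hat d-d\|>\|d\|$.

*Step 2.* Accept $x_+=x+\hat d$ if it is feasible and $f(x_+)\le f(x)+\alpha\nabla f(x)^Td$. Otherwise backtrack along an arc.

*Step 3.* Set $\mu_+=\min\{\max\{\lambda^0,\|d\|\},\bar\mu\}$, update $H$ and repeat.

In two variables, with $s^\perp=(s_2,-s_1)^T$, formula (1.1) becomes

$$H_+=K\,s^\perp s^{\perp T}+\frac{yy^T}{s^Ty},\qquad K=\frac{\det H}{s^THs},\qquad \det H_+=K\,s^Ty.\tag{2.3}$$

## 3. Arbitrarily Slow Convergence of Algorithm S

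Fix $\kappa\in(0,\frac12-\alpha)$, $w>1$, and an updating rule with threshold exponent 2. For $x=(u,v)$ put $q(x)=\kappa(u^2-2uv)$, and consider

$$\min\ f=\tfrac12(u^2-v^2)+v+q(x)\quad\text{s.t.}\quad g=-v-q(x)\le0.\tag{3.1}$$

The origin is regular, with $\lambda^*=1$ and $W=\mathrm{diag}(1,-1)$.

Throughout this section $u>0$ is sufficiently small. The symbols $O$ and $o$ refer to $u\to0$ and are uniform over the states $(x,H)$ under discussion. Every step that we use decreases $u$.

Write $z=-g(x)$ and $\nu=\lambda-1$. The solution $s$ of the subproblem is given by

$$Hs+Wx=\nu(\mathbf e_2+\nabla q(x)),\qquad(\mathbf e_2+\nabla q(x))^Ts=-z,\tag{3.2}$$

provided $\nu>-1$. This will hold because $\nu$ is always small. Put $l=-q_u/(1+q_v)$, $T=(1,l)^T$ and $\tilde z=z/(1+q_v)$. Then $s=-tT-\tilde z\mathbf e_2=-t(1,m)^T$, where

$$t=\frac{u-lv-\tilde z\,T^TH\mathbf e_2}{T^THT},\qquad m=l+\frac{\tilde z}{t}.\tag{3.3}$$

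Since the data are quadratic, $z_+=q(s)$ and $y=(W-\nu\nabla^2q)s=-tp$. Explicitly,

$$z_+=\kappa t^2(1-2m),\qquad p=\big(1-2\kappa\nu(1-m),\ -m+2\kappa\nu\big)^T,\tag{3.4}$$

$$\chi:=s^Ty/t^2=p_1+mp_2=1-m^2-2\kappa\nu(1-2m).\tag{3.5}$$

When (1.1) is used, (2.3) gives

$$H_+=\omega\binom{m}{-1}\binom{m}{-1}^T+\frac{pp^T}{\chi},\qquad\omega=\frac{t^2\det H}{s^THs},\qquad\det H_+=\omega\chi.\tag{3.6}$$

Finally, let $\pi(z)=z+\rho\max\{-z,0\}\ge0$. Then $P=\frac12x^TWx+\pi(z)$ and $\Delta=x^TWs-\pi(z)$. Hence the unit step is accepted if and only if

$$\tfrac12s^TWs+\pi(q(s))\le(1-\alpha)\big(\pi(z)-x^TWs\big).\tag{3.7}$$

Call a state $(x,H)$ *stalled with sign* $\sigma\in\{1,-1\}$ if it was produced through (3.4)–(3.6) by a step whose data satisfy

$$t>0,\quad\sigma m>0,\quad|\nu|\le u^{1/2},\quad\omega\le w,\quad\chi\le u^{1/5},\quad\xi:=\frac{u\chi}{|z|}\ge\frac32.$$

Here $u$ and $z$ belong to the state itself.

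**Lemma 3.1.** *From a stalled state with sign $\sigma$, the unit step is accepted. Its data, marked by primes, satisfy*

$$t'=(1+o(1))(\xi-1)|z|=o(u),\qquad m'=-\frac{\sigma+o(1)}{\xi-1}+O(u),$$

$$\nu'=(\sigma+o(1))u,\qquad\omega'=o(1).$$

*Proof.* By (3.5), $m=\sigma+o(1)$. Thus (3.4) gives $\sigma z=-|z|$, and (3.6) gives

$$\chi H=\binom1{-\sigma}\binom1{-\sigma}^T+o(1).\tag{3.8}$$

Since $|z|\le u\chi\le u^{6/5}$, we have $v=o(u)$ and $l=O(u)$. Now (3.3) yields $t'=(1+o(1))u\chi-(1+o(1))|z|$. As $\xi\ge\frac32$, the formulas for $t'$ and $m'$ follow. In particular, $m'$ is bounded and $1-\sigma m'\ge1-o(1)$.

By (3.8), $\chi Hs'=-t'[(1-\sigma m')(1,-\sigma)^T+o(1)]$. Together with $T^THs'=-(u-lv)$, this gives $(Hs')_2=(\sigma+o(1))u$. The second component of the first equation in (3.2) then gives $\nu'$.

Also $s'^THs'\ge(1-o(1))t'^2/\chi$, so $\omega'\le(1+o(1))\omega\chi^2=o(1)$. The left side of (3.7) is $O(t'^2)=o(t'u)$, and the right side is at least $(1-\alpha-o(1))t'u$. ∎

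A *family* of states or steps depends continuously on a parameter in a compact interval. A *subfamily* is its restriction to a compact subinterval. We repeatedly use the fact that a continuous function whose range contains $[A,B]$ maps some compact subinterval onto $[A,B]$.

A family of states is *full with sign* $\sigma$ if:

- all members are stalled with sign $\sigma$ and satisfy $|z|\le u^{5/4}$;
- some member has $\xi=\frac32$, and some member has $\chi=u^{1/5}$.

**Lemma 3.2.** *Consider a family of accepted unit steps with $t>0$, $u_+>0$ and*

$$\tfrac35\le\sigma m\le3,\qquad t=O(u_+^{2/3}),\qquad|\nu|\le u_+^{1/2},\qquad\omega\le w.$$

*Suppose that $\sigma m\ge\frac32$ for one member and $\sigma m\le\frac34$ for another. Then, on a subfamily, the rule uses (1.1) and the resulting states form a full family with sign $\sigma$.*

*Proof.* By (3.4), $|z_+|\asymp t^2=O(u_+^{4/3})$. Hence $|z_+|\le u_+^{5/4}$ and

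$$0<\chi_1:=\frac{3|z_+|}{2u_+}<\chi_2:=u_+^{1/5}.$$

By (3.5), $\chi<0$ for the first member and $\chi>\frac14$ for the second. Choose a subfamily on which $(\chi-\chi_1)/(\chi_2-\chi_1)$ has range $[0,1]$. On it,

$$s^Ty\ge t^2\chi_1\asymp\|s\|^4/u_+,$$

which exceeds $C\|s\|^4$. Thus (1.1) is used, and the new family is full. ∎

**Lemma 3.3** (prolonging a stall). *A full family with sign $\sigma$ has a subfamily that one unit step, with update (1.1), carries to a full family with sign $-\sigma$. On it, $t'\le2|z|$ and $z_+=O(z^2)$. In particular, $|z_+|\le u_+^2$.*

*Proof.* The member with $\chi=u^{1/5}$ has $\xi\ge u^{-1/20}>\frac52$. Restrict the family so that $\xi$ has range $[\frac32,\frac52]$. By Lemma 3.1, $-\sigma m'=1/(\xi-1)+o(1)$, and $1/(\xi-1)$ has range $[\frac23,2]$. Lemma 3.1 also gives $t'\le2|z|$ and the other hypotheses of Lemma 3.2. Apply that lemma and (3.4). ∎

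**Lemma 3.4** (releasing and restarting). *A full family with sign $+1$ and $|z|\le u^2$ has a subfamily that three unit steps, with update (1.1), carry to a full family with sign $+1$. The new first coordinate is $(2+o(1))\kappa^2u^3$.*

*Proof.* Throughout, $u$ refers to the given state. The letters $t,m,\nu,p,\chi,\omega$ refer to the step being examined.

*First step.* In the given family, $\xi$ takes the value $\frac32$ and a value at least $u^{-4/5}$. Restrict the family so that $\xi\sqrt{\kappa u}$ has range $[\frac12,1]$. By Lemma 3.1 the step is accepted, and

$$t=O(u^{3/2}),\quad m^2=(1+o(1))\xi^{-2},\quad\nu=(1+o(1))u,\quad\omega=o(1).$$

Therefore $p_1=1-2\kappa u+o(u)$, $p_2=-m+O(u)$ and $\chi=p_1-m^2+o(u)$. Since $\chi\to1$, the rule uses (1.1). By (3.6), the new matrix satisfies

$$H'_{11}=1-2\kappa u+m^2+o(u),\qquad H'_{12}=O(u^{1/2}),\qquad H'_{22}=o(1).$$

Thus $\zeta:=(H'_{11}-1)/(\kappa u)$ takes values near $2$ and near $-1$. Restrict again so that $\zeta$ has range $[\frac12,\frac32]$. The new point has $u'=(1+o(1))u$, $z'=O(u^3)$ and $v'=O(u^2)$.

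*Second step.* Here $l=-(2+o(1))\kappa u$. Equations (3.3) and (3.2) give

$$t=u'/H'_{11}+O(u^{5/2}),\qquad m=-(2+o(1))\kappa u,\qquad\nu=O(u^{3/2}).$$

Using (3.4), we find that the point reached is $(U,V)$ with

$$U=(\zeta+o(1))\kappa u^2,\qquad V=(1+o(1))\kappa u^2.$$

The left side of (3.7) is $(\frac12+\kappa+o(1))u^2$, and the right side is at least $(1-\alpha-o(1))u^2$. So the step is accepted.

Moreover $\omega=o(1)$, $p_2=(2+o(1))\kappa u$, and both $p_1$ and $\chi$ equal $1+O(u^{3/2})$. Hence (1.1) is used, and

$$H''_{11}=1+O(u^{3/2}),\qquad H''_{12}=(2+o(1))\kappa u,\qquad H''_{22}=o(1).$$

*Third step.* By (3.3) and (3.2), $s$ and $\nu$ are $O(u^2)$. Then (3.2) gives $s_2=-V+O(u^4)$ and $H''_{11}s_1+H''_{12}s_2+U=O(u^4)$. Consequently

$$U+s_1=\frac{(H''_{11}-1)U+H''_{12}V}{H''_{11}}+O(u^4)=(2+o(1))\kappa^2u^3.$$

It follows that $t=(1+o(1))U$, $m=1/\zeta+o(1)$ and $\omega=o(1)$. The left side of (3.7) is $O(u^4)$, and the right side is $\asymp u^2$. All hypotheses of Lemma 3.2 hold with $\sigma=1$, which completes the proof. ∎

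**Theorem 3.5.** *Apply Algorithm S to (3.1), where $0<\kappa<\frac12-\alpha$, with $H_0=wI$, $w>1$, and any updating rule with threshold exponent 2. For every sufficiently small $u_0>0$ the following hold.*

(i) *For every positive sequence $\varepsilon_k\to0$ there is $v_0\in(0,2u_0)$ such that the run from $(u_0,v_0)$ satisfies $(x_k,\lambda_k)\to(x^*,\lambda^*)$ and*

$$\|x_k-x^*\|\ge\varepsilon_k\quad\text{for all sufficiently large }k.$$

(ii) *There is $v_0\in(0,2u_0)$ for which the run converges to a feasible point that is not a K-T point.*

*In both cases every step has unit length and every update is (1.1), with $s_k^Ty_k>0$.*

*Proof.* Let $wv_0/u_0$ range over $[\frac23,2]$. The first step has

$$t=(1+o(1))u_0/w,\quad m=wv_0/u_0+o(1),\quad\nu=O(u_0),\quad\omega=w/(1+m^2).$$

It is accepted because $z\asymp u_0$ is positive, and it gives $u_1=(1-1/w+o(1))u_0$. Lemma 3.2 produces a full family with sign $+1$.

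During any number of consecutive applications of Lemma 3.3, $|z|$ is at least halved at each step. The total decrease of $u$ is therefore at most $4u^{5/4}\le u/2$, where $u$ is its value at the start.

(i) Stage $j$ begins with a full family with sign $+1$. Let $b_j>0$ be the minimum of $u$ over this family. Apply Lemma 3.3 a positive even number of times, until an iteration $K_j$ is reached such that

$$\varepsilon_k\le\kappa^2b_j^3/16\qquad\text{for all }k\ge K_j.$$

Then apply Lemma 3.4 and begin stage $j+1$.

The parameter intervals are compact and nested, so they have a common point $v_0$. Along its run, $u_{K_j}\ge b_j/2$, and therefore

$$u_k\ge\kappa^2b_j^3/16\ge\varepsilon_k\qquad(K_j\le k\le K_{j+1}).$$

Lemma 3.4 is used infinitely often, so $u_k\to0$. Since $v_k$ and $\nu_k$ are $O(u_k)$, assertion (i) follows.

(ii) Apply Lemma 3.3 forever, and again take a common point of the intervals. Then $z_k\to0$ and $u_k\to\bar u>0$. At the limit, the tangential derivative of $f$ is $T^T\nabla f=\bar u-l\bar v>0$. ∎

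For the value $\alpha=0.2$ used in Ref.[1], one may take $\kappa=\frac14$.

## 4. Sublinear Convergence of Algorithm A

Algorithm A keeps its iterates feasible, so the alternation of signs in Lemma 3.3 is not available. Instead, the slope of the steps will drift slowly. The drift keeps $\mu$ different from $\lambda$, and so keeps the bending term $\phi$ large enough to sustain a stall.

Let $g=-v$ and $W=\mathrm{diag}(1,-1)$, and fix a rule with threshold exponent 2. We prescribe the gradient differences $y_k$ as the run proceeds, and define the values of $f$ by

$$f(x_+)=f(x)+\nabla f(x)^Ts+\tfrac12s^TWs.\tag{4.1}$$

Write

$$\nabla f(x)=(e,F)^T,\quad a=H_{11},\quad p=-H_{12}/a,\quad\sigma=\det H/a,\quad\Lambda=F+pe,\quad\delta=e/a+v.$$

**Lemma 4.1.** *Suppose that $F\in[\bar\mu/4,3\bar\mu/4]$, $|p|\le2$, $\sigma\le1$ and $a\ge1-o(1)$. Suppose also that $e>0$, $v\ge0$ and $\mu-F$ are all $o(1)$. Then the unit step $s=-(t,h)^T$ is accepted, $\mu_+=\lambda^0$, and*

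$$t=e/a+ph,\qquad h=v-v_+,\qquad v_+\asymp\phi=o(\delta^2),\qquad\|d\|\asymp\|s\|\asymp\delta.$$

*Moreover, $\lambda^0\le\Lambda$, and both $\lambda^0$ and $\lambda$ equal $\Lambda+O(\delta)$.*

*Proof.* Every solution of (2.1) satisfies

$$d_1=-e/a+pd_2,\qquad\lambda=\Lambda+\sigma d_2,\qquad d_2=-\frac{v\Lambda+\zeta}{\mu+\sigma v}.$$

Thus $d_2^0=-(1+o(1))v$ and $\|d^0\|\asymp\delta$. The other two values of $\zeta$ are $O(\delta^3)$, since $\varrho=O(\delta)$. Hence $d=d^0+O(\delta^3)$. The assertions on the multipliers follow, as do $\lambda^0>v$, $\lambda>0$ and $\phi=o(\delta^2)$.

From (2.2), $\hat d-d=(\hat d_2-d_2)(p,1)^T$ and $\hat\lambda=\sigma(\hat d_2-d_2)$. Therefore

$$v+\hat d_2=\frac{\phi+\sigma v(v+d_2)}{\mu+\sigma v},\qquad v+d_2=v(1-\lambda/\mu)+O(\delta^3).$$

Since $\gamma<1$ and $\tau<3$, we have $v(v+d_2)=o(\phi)$. So $v+\hat d_2$ is positive and $\asymp\phi$. Also $\hat d-d=o(v+\delta^2)$, so the correction is retained.

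Put $E=e^2/a+Fv$, and note that $\delta^2=O(E)$. Both $\nabla f^Td$ and $\nabla f^T\hat d$ equal $-(1+o(1))E$, while $\hat d^TW\hat d\le t^2\le(1+o(1))E$. By (4.1) and $\alpha<\frac12$, the step is accepted. ∎

For such a step, $s^THs=e^2/a+\sigma h^2$. If $h\ne0$, then (2.3) and $H_+s=y$ give

$$a_+=Kh^2+\frac{y_1^2}{s^Ty},\qquad Kh^2\le a,\qquad p_+=\frac{t+y_1/a_+}{h},\qquad\sigma_+\le\frac{s^Ty}{h^2}.\tag{4.2}$$

Call a state *fresh of size* $r$ if

$$e=r,\quad0\le v\le r^2,\quad|\mu-F|\le\sqrt r,\quad H=\mathrm{diag}(1,\sigma),\quad0<\sigma\le1.$$

**Lemma 4.2.** *Consider a fresh state of sufficiently small size $r$, with $F\in[\bar\mu/3,2\bar\mu/3]$. The vectors $y$ can be chosen so that Algorithm A reaches a fresh state of size $r'$, where $r^{9/2}/2\le r'\le r^2$, after at least $\frac12(r')^{-(1-\gamma)/4}$ iterations. All steps have unit length, all updates are (1.1), and the path has length $O(r)$. Uniformly as $r\to0$, each step satisfies*

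$$t>0,\qquad|h|\le2t,\qquad y=Ws+o(\|s\|).\tag{4.3}$$

*Proof.* Number the states after the given one by $0,1,\dots,N+2$. The estimates below verify the hypotheses of Lemma 4.1 at each state in turn.

*Opening step.* Here $t=r$ and $h=O(r^2)$. Put $R=v_+$, so that $r^3\le R=o(r^2)$. Choose $y=(R-r,0)^T$. Then (4.3) holds and $s^Ty\asymp\|s\|^2$. By (2.3), state 0 has

$$e_0=v_0=R,\qquad a_0=1+o(1),\qquad p_0=o(1),\qquad\sigma_0\le1.$$

Define

$$\varepsilon=R^{3/2},\qquad D=\varepsilon^{(1-\gamma)/3},\qquad N=\lceil\varepsilon^{-(1-\gamma)/4}\rceil.$$

Then $ND=o(1)$ and $\varepsilon^{4/3}=o(\varepsilon D)$.

*Steps $i=0,\dots,N$.* Choose the first component of $y$ to be $\varepsilon-R$ if $i=0$, and $-t$ otherwise. Choose the second component, which determines $s^Ty$, so that

$$a_{i+1}=\frac{e_{i+1}}{Dv_{i+1}}\quad(i<N),\qquad a_{N+1}=\frac{De_{N+1}}{v_{N+1}}.\tag{4.4}$$

We check that this is possible and that the threshold test is passed.

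At step 0, both $t$ and $h$ equal $(1+o(1))R$, and $R^3\le v_1\le R^2=\varepsilon^{4/3}$. So the prescribed $a_1$ tends to infinity. By (4.2), it is attained with $s^Ty=(1+o(1))R^2/a_1$. Solving $s^Ty=-ty_1-hy_2$ gives $y_2=(1+o(1))R$. This proves (4.3), and (4.2) gives $p_1=1+o(1)$ and $\sigma_1=o(1)$. Further,

$$\frac{s^Ty}{\|d\|^2\|s\|^2}\asymp\frac{Dv_1}{\varepsilon R^2}\ge D\varepsilon^{-1/3}\to\infty.$$

Finally, $\mu_1\le F_0+o(R)$ and $\lambda_1=F_0+y_2+O(\varepsilon)$, so $\lambda_1-\mu_1\ge R/2$.

We claim that for $1\le i\le N$,

$$v_i\le2^{1-i}\varepsilon^{4/3},\quad0\le\varepsilon-e_i\le2\sum_{1\le j<i}v_j,\quad0\le p_i-p_1\le2(i-1)D,$$

$$\sigma_i\le1,\qquad\lambda_i-\mu_i\ge\varepsilon D/2.$$

These bounds hold for $i=1$. Assume them for $i$. Then $e_i=(1+o(1))\varepsilon$ and $p_i=1+o(1)$, uniformly in $i$. Lemma 4.1 gives

$$h=(1+o(1))v_i,\qquad t=Dv_i+p_ih,\qquad c(\varepsilon D)^\gamma\|d\|^2\le v_{i+1}\le v_i^2,$$

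with a constant $c>0$.

In both cases of (4.4), $a_{i+1}/a_i\ge D^2/(2v_i)\to\infty$. Hence (4.4) is attained with $s^Ty=(1+o(1))t^2/a_{i+1}=o(h^2)$. As before, $y_2=(1+o(1))h$. So (4.3) holds, $p_{i+1}=1+o(1)$ and $\sigma_{i+1}=o(1)$. The threshold test is passed because

$$\frac{s^Ty}{\|d\|^2\|s\|^2}\ge c'D^{1+\gamma}\varepsilon^{\gamma-1}\to\infty.$$

If $i<N$, then $1/a_{i+1}=o(D)$, and (4.2) gives

$$p_{i+1}=(t/h)(1-1/a_{i+1})=p_i+(1+o(1))D.$$

Consequently

$$\lambda_{i+1}-\mu_{i+1}=\Lambda_{i+1}-\Lambda_i+O(v_i)=(1+o(1))\varepsilon D.$$

The bounds on $v_{i+1}$ and $e_{i+1}=e_i-t$ are immediate, so the induction is complete.

*Closing step.* Put $v=v_{N+1}\le\varepsilon^{8/3}$. Then $h=(1+o(1))v$ and $t=(1+o(1))v/D$. Thus $h=o(t)$ and $t=o(\varepsilon)$. Also $K\le\sigma(a/e)^2$, so $Kt^2=o(1)$. Choose

$$\sigma'=\frac{Kt^2}{1-Kh^2},\qquad y=-(t,\sigma'h)^T.$$

Then (4.3) holds and $s^Ty\asymp\|s\|^2$.

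The matrices $H_+$ and $\mathrm{diag}(1,\sigma')$ both map $s$ to $y$, so they differ by a multiple of $s^\perp s^{\perp T}$. Both have determinant $Ks^Ty=\sigma'$, so this multiple is zero. The new state has $r'=e_{N+2}=(1+o(1))\varepsilon$, $v_{N+2}=o(\varepsilon^2)$ and $\mu-F=O(\varepsilon)$. It is therefore fresh. The stated bounds follow from the definitions of $\varepsilon$ and $N$. ∎

**Lemma 4.3.** *Suppose that a path of finite length carries values and gradients satisfying (4.1) and (4.3), where $o$ now refers to $k\to\infty$. Then these data are interpolated by a $C^2$ function with compact level sets whose Hessian at $x^*=\lim x_k$ is $W$.*

*Proof.* We use Whitney's extension theorem [14] in the following form. Let values $\Phi$ and vectors $G$ be given on a compact set, and suppose that

$$G(x')-G(x)=o(\|x'-x\|),\qquad\Phi(x')-\Phi(x)-G(x)^T(x'-x)=o(\|x'-x\|^2)$$

uniformly as $\|x'-x\|\to0$. Then some $C^2$ function has values $\Phi$, gradients $G$ and zero Hessian on that set.

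Put $\Phi_k=f(x_k)-\frac12x_k^TWx_k$ and $G_k=\nabla f(x_k)-Wx_k$. Then $\Phi_{k+1}-\Phi_k=G_k^Ts_k$ and $\|G_{k+1}-G_k\|\le\epsilon_k\|s_k\|$, with $\epsilon_k\downarrow0$. Define the data at $x_\infty=x^*$ by taking limits.

For $j<k\le\infty$, (4.3) gives $\sum_{j\le i<k}\|s_i\|\le3\|x_k-x_j\|$. Hence, for $n\in\{j,k\}$,

$$\|G_k-G_j\|\le3\epsilon_j\|x_k-x_j\|,\qquad|\Phi_k-\Phi_j-G_n^T(x_k-x_j)|\le9\epsilon_j\|x_k-x_j\|^2.$$

Since $\|x_k-x_j\|\ge t_j>0$, small distances force $j$ to be large. So Whitney's theorem applies. Add $\frac12x^TWx$ to the extension, and alter the result outside a ball containing the path to make it coercive. ∎

**Theorem 4.4.** *Fix any admissible parameters of Algorithm A and any updating rule with threshold exponent 2, such as that of Ref.[1]. There are a $C^2$ function $f(u,v)$ with compact level sets, and initial data with $H_0=I$, for which the following holds. Algorithm A, applied to $\min\{f:v\ge0\}$, takes only unit steps, uses only (1.1), and converges to a regular solution $x^*$ with $\lambda^*<\bar\mu$. However,*

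$$\|x_k-x^*\|\ge k^{-20/(1-\gamma)}\quad\text{for all sufficiently large }k.$$

*Proof.* Start with $v=0$, $\mu=F=\bar\mu/2$, $H=I$ and small $e=r_0$. Apply Lemma 4.2 repeatedly, obtaining sizes $r_j$. The total path length is $O(r_0)$, so $F$ stays in the required interval.

Lemma 4.3 supplies $f$. The algorithm uses only the values and gradients of $f$ at the iterates, so it reproduces the prescribed run. At the limit we have $v=0$, $\nabla f=(0,F^*)^T$ with $0<F^*<\bar\mu$, and $\nabla^2f=W$. Thus $x^*$ is regular.

Let iteration $k$ belong to the cycle that starts with size $r_j$, where $j\ge1$. The coordinate $u$ always decreases, and the opening step of the next cycle decreases it by $r_{j+1}$. Hence $\|x_k-x^*\|\ge r_{j+1}\ge r_j^{9/2}/2$. The preceding cycle gives $k\ge\frac12r_j^{-(1-\gamma)/4}$. So the error is at least a positive constant times $k^{-18/(1-\gamma)}$. ∎

## 5. Other Threshold Exponents

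A smaller exponent limits the size of the eigenvalue that one update can create. With two tangential variables, however, removing that eigenvalue can take long enough to cancel the superlinear gain.

Let $x=(u,v)$ with $u\in\mathbb R^2$, and let $W=\mathrm{diag}(1,1,-1)$. At all iterates we shall have $\nabla g=-\mathbf e_3$ and $\nabla f=(r,F)$, with $r\in\mathbb R^2$ and $F$ near 1. Let $B$ be the leading $2\times2$ block of $H$, and define $p\in\mathbb R^2$ and $\sigma>0$ by $H^{-1}\mathbf e_3=(p,1)/\sigma$. The step of Algorithm S is

$$s_3=g(x),\qquad s_u=-B^{-1}r+ps_3,\qquad\lambda=F+p^Tr+\sigma s_3,\tag{5.1}$$

provided $\lambda>0$, as will be the case.

Call a step *tangential* if $g(x)=g(x_+)=0$, $y=Ws=s$, and (4.1) holds. Let $\Pi$ be the orthogonal projector onto the complement of $s$. The inverse form of (1.1) is then $H_+^{-1}=\Pi H^{-1}\Pi+I-\Pi$. Thus $\sigma$ is unchanged, $p$ is projected orthogonally to $s_u$, and $B$ obeys the same update in $\mathbb R^2$.

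**Lemma 5.1.** *Suppose that $B$ has eigenvalues $M_0\to\infty$ and $\vartheta=1+o(1)$, and that $p=O(1)$. Let $r$ be a nonzero multiple of $(M_0^{1/2},\vartheta)$ in an orthonormal eigenbasis. Then there is $n\asymp\log M_0$ such that, after $n$ tangential steps, $B=I+o(1)$ and $p=o(1)$. These steps pass the line search and decrease $\|r\|$. The final $\|r\|$ is at least $M_0^{-O(1)}$ times the initial one.*

*Proof.* After a tangential step, $B$ has eigenvalue 1 along that step and an eigenvalue $M$ orthogonal to it. Let $r_\parallel,r_\perp$ be the corresponding components of $r$. Put $T=M|r_\parallel/r_\perp|$ and $X=T^2/M$.

The first step is parallel to $(M_0^{-1/2},1)$. Direct substitution shows that it multiplies $\|r\|$ by $1+o(1)$ and gives $M=(\frac12+o(1))M_0$ and $X=\frac12+o(1)$.

Each later step is $-(r_\parallel,r_\perp/M)$, and it leaves $r_+=(0,(1-1/M)r_\perp)$ in the old basis. Therefore

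$$1-\frac1{M_+}=\Big(1-\frac1M\Big)\frac{T^2}{1+T^2},\qquad T_+=\frac{M_+}T,\qquad\|p_+\|^2=\frac{T^2}{1+T^2}\|p\|^2,$$

$$\frac{\|r_+\|}{\|r\|}=\frac{1-1/M}{\sqrt{1+T^2/M^2}},\qquad X_+=\frac{1+T^{-2}}{1+X},\qquad\frac{M_+}M=\frac{X+1/M}{1+X}.$$

While $M\ge9$, the condition $X\in[\frac13,1]$ implies $X_+\in[\frac12,1]$ and $M_+/M\in[\frac14,\frac59]$. So $M$ first falls below 9 after $\asymp\log M_0$ steps. Each of them multiplies $\|r\|$ by at least $\frac12$.

At that moment $T\in[1,3]$, and so $T_+\le9$. Since $M$ decreases and stays above 1, we have $T_{++}\le T$ and $T_+\ge1/T$. Thus $T\in[\frac19,9]$ from then on. At each further step, $1-1/M$ and $\|p\|^2$ are multiplied by a factor in $[\frac1{82},\frac{81}{82}]$.

Take $N=\lceil\sqrt{\log M_0}\rceil$ further steps. They make $B-I$ and $p$ of size $o(1)$, and they multiply $\|r\|$ by at least $e^{-O(N^2)}$.

Finally, $r^Ts_u=-s_u^TBs_u\le-(1-o(1))\|s\|^2$ throughout. Both $f$ and $\frac12\|r\|^2$ change by $r^Ts_u+\frac12\|s\|^2$. This proves acceptance and monotonicity. ∎

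**Theorem 5.2.** *For any updating rule with a threshold exponent $b>0$, there is a $C^2$ problem with three variables and one constraint for which the following holds. A run of Algorithm S with $H_0=I$ has feasible iterates, takes only unit steps, uses only (1.1), and converges to a regular solution. However,*

$$\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}>0.$$

*Proof.* A cycle begins at a state with

$$r=(R,0),\qquad g=-R,\qquad H=\mathrm{diag}(1,1,\bar\sigma)+o(1),\quad0\le\bar\sigma\le1,$$

where $R$ is small. For the first cycle take $f=v+\frac12x^TWx$, $g=-v$, $x_0=(R,0,R)$ and $H_0=I$. The values of $f$ follow (4.1).

(a) By (5.1), $s=-R(1,0,1)+o(R)$. Set $g(x_+)=0$. The step is accepted, since $\nabla f^Ts\asymp-R$ and $s^TWs=O(R^2)$. Choose $r_+$ of norm $R^2$, and choose $y_3$ so that $s^Ty=R^{2+b/2}$. Then $y=Ws+o(R)$, and the threshold test is passed.

By (1.1), $B_+$ has eigenvalues $M_0\asymp R^{-b/2}$ and $\vartheta=1+o(1)$, and its leading eigenvector is $(1,0)+o(1)$. These quantities depend continuously on the direction of $r_+$. By the intermediate value theorem, that direction can be chosen to make the angle $\arctan(\vartheta M_0^{-1/2})$ with the leading eigenvector. From $H_+s=y$ we get

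$$p_+=(s_u-B_+^{-1}y_u)/s_3=O(1),\qquad\sigma_+\le s^Ty/s_3^2\le1.$$

(b) Take the $\asymp\log(1/R)$ tangential steps of Lemma 5.1. They stay within $2R^2$ of the point reached in (a).

(c) The next step has $s_u=-r+o(\|r\|)$ and $s_3=0$. Put $R'=\|s\|^3$, and prescribe $r_+=(R',0)$, $F_+=F$ and $g(x_+)=-R'$. The step is accepted as in Lemma 5.1, and $y=s+o(\|s\|)$. Hence (1.1) is used and $H_+=\mathrm{diag}(1,1,\sigma)+o(1)$. This last error tends to zero with $R$, uniformly in the small error present at the start of the cycle. So a new cycle can begin, with $R^{O(1)}\le R'\le R^2$.

To realize these data, fix a smooth function $\psi$ that equals 1 for $\|x\|\le\frac14$ and 0 for $\|x\|\ge\frac12$. At each step (a) or (c), add

$$\psi\big((x-x_+)/\|s\|\big)\,(y-Ws)^T(x-x_+)$$

to $f$. At each step (c), also add $-R'\psi((x-x_+)/\|s\|)$ to $g$.

Earlier iterates lie outside the supports of these terms. In (c) this follows from the monotonicity of $\|r\|$ during (b), and otherwise from the separation of scales. All later iterates and supports lie within $o(\|s\|)$ of $x_+$, where $\psi=1$.

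The Hessians of the added terms are therefore supported in disjoint annuli, and their norms tend to zero. The $C^1$ norms are summable. So both series converge in $C^2$ and reproduce the run. At $x^*=\lim x_k$ we have

$$g=0,\quad\nabla g=-\mathbf e_3,\quad\nabla f=F^*\mathbf e_3,\quad\nabla^2f=W,\quad\nabla^2g=0,$$

with $F^*$ near 1. Thus $x^*$ is regular.

If iteration $k$ lies in cycle $j\ge1$, then $\|x_k-x^*\|\ge R_{j+1}\ge R_{j-1}^{O(1)}$. The preceding cycle gives $\log(1/R_{j-1})=O(k)$. Hence $\|x_k-x^*\|\ge e^{-O(k)}$. ∎

## 6. Implementation Issues

The theorems do not contradict those of Ref.[1], because the matrices in our runs are unbounded. They show that the update does not secure the matrix assumption A5 of that paper, and that the superlinear rate cannot be recovered from assumptions A1–A4, A2′ and A6 alone. The update itself causes the slowdown. On the problem of Theorem 4.4, the constant choice $H_k=I$ satisfies A5 and A7, so Theorem 4.10 of Ref.[1] gives a superlinear rate for any run with that choice that converges to $x^*$.

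Remedies for the Maratos effect that act only after a rejected unit step are never called in these runs. Nor does it help, in Theorem 5.2, to use a power of a residual of size $O(\|x_k-x^*\|)$ as the threshold, in the manner of Li and Fukushima [13]. At step (a) such a residual is $O(R)$, and the test is still passed. Powell's test compares $s^Ty$ with $s^THs$ and would intervene in all three constructions. Our results say nothing against his update.

These are worst-case results in exact arithmetic. The starting points of Theorem 3.5 are selected by nested intervals, and we do not claim that they form a set of positive measure. Theorems 4.4 and 5.2 use $C^2$ data, the smoothness assumed in Ref.[1]. We have not determined whether they remain true with Lipschitz continuous Hessians.

## References

[1] Z.Y. Gao, T.D. Guo, G.P. He, F. Wu, Sequential systems of linear equations algorithm for nonlinear optimization problems – inequality constrained problems, *J. Comput. Math.,* **20**:3 (2002), 301-312.

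[2] E.R. Panier, A.L. Tits, J.N. Herskovits, A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, *SIAM J. Control Optim.,* **26** (1988), 788-811.

[3] M.J.D. Powell, A fast algorithm for nonlinearly constrained optimization calculations, in Lecture Notes in Math. 630, Springer-Verlag, 1978, 144-157.

[4] M.J.D. Powell, The convergence of variable metric methods for nonlinearly constrained optimization calculations, in Nonlinear Programming 3, Academic Press, 1978, 27-63.

[5] J.F.A. De O. Pantoja, D.Q. Mayne, Exact penalty function algorithm with simple updating of the penalty parameter, *JOTA,* **69** (1991), 441-467.

[6] R.H. Byrd, R.A. Tapia, Y. Zhang, An SQP augmented Lagrangian BFGS algorithm for constrained optimization, *SIAM J. Optim.,* **2** (1992), 210-241.

[7] R.H. Byrd, An example of irregular convergence in some constrained optimization methods that use the projected Hessian, *Math. Prog.,* **32** (1985), 232-237.

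[8] Y. Yuan, An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations, *Math. Prog.,* **32** (1985), 224-231.

[9] Y.H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.,* **13** (2002), 693-701.

[10] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Prog.,* **99** (2004), 49-61.

[11] B. Liu, C. Li, Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596, 2026.

[12] M.J.D. Powell, How bad are the BFGS and DFP methods when the objective function is quadratic?, *Math. Prog.,* **34** (1986), 34-47.

[13] D.H. Li, M. Fukushima, On the global convergence of the BFGS method for nonconvex unconstrained optimization problems, *SIAM J. Optim.,* **11** (2001), 1054-1064.

[14] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.,* **36** (1934), 63-89.
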